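# A Short Proof of the Hessian Condition for Submodularity of Storage Placement in Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the theorem of Qin, Yang, and Rajagopal that the value of a storage placement is submodular when the optimal dispatch cost has an entrywise nonnegative Hessian in the storage capacities. We work in their model: dc power flow, lossless storage, and strictly convex quadratic generation costs without output limits. We derive the theorem from a single inequality, obtained by pricing one optimal dispatch at the marginal costs of another. The proof needs no dual program, sensitivity theorem, or multiparametric programming. It removes the constraint qualification and requires the Hessian condition only almost everywhere. We also prove a converse: the condition holds on a box of capacities if and only if the placement value is submodular for every catalog of devices that fits in that box.**

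***Index Terms*—Economic dispatch, energy storage, locational marginal prices, power networks, submodularity.**

## I. Introduction

Energy storage lowers the cost of running a power system by moving energy from cheap periods to expensive ones. In a congested network, the saving from one device depends on its location and on the devices already installed. Placement is therefore a combinatorial problem. If the total saving is submodular, greedy methods find a placement within a factor $1-1/e$ of the best one under a cardinality or budget constraint [3], [4].

Qin, Yang, and Rajagopal [1] showed that submodularity can fail, and they gave a sufficient condition for it. Their main theorem [1, Theorem 3] states that the saving is submodular if every entry of the Hessian of the optimal cost is nonnegative over the attainable capacities. The optimal cost is generally not twice differentiable, so the substance of any proof is to show that the Hessian controls finite changes in capacity. We give a direct argument for this.

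### A. Related Work

Dvijotham *et al.* [5] suggested that storage placement has diminishing returns. The Hessian condition is due to [1], which extends the conference paper [2]. The proof in [1] forms a dual quadratic program, shows that its prices are unique, and applies the sensitivity theorem of nonlinear programming under a constraint qualification. It then obtains second derivatives from multiparametric quadratic programming [6] and integrates them over rectangles. We know of no simpler earlier proof.

Another line of research relates the marginal value of storage to nodal prices. Bose and Bitar [7] expressed this value, at zero capacity and for piecewise linear costs, through upward price movements, and they interpreted it as an arbitrage revenue. The formula for quadratic costs is [1, Lemma 1]. Agwan *et al.* [8] extended it to mobile storage. The formula and its interpretation are theirs, although we derive both afresh. The linear scaling of storage schedules with capacity, on which our argument rests, is also used by Davoudi *et al.* [9].

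Our general techniques are classical. Adding two optimality inequalities is the usual route to stability of strongly convex programs; see, e.g., Daniel [10]. When the constraints move, general results require extra hypotheses. For example, Baotić [11] proves continuous differentiability of the value function under a linear independence condition. For smooth functions, the relations among Hessian signs, monotone gradients, and diminishing returns are well known [12], [13].

### B. Proposed Proof and Its Contributions

At fixed prices, the least cost of a feasible dispatch is an affine function of the storage capacities. This observation gives one inequality, from which the gradient of the optimal cost and its Lipschitz continuity both follow.

The contributions, all within the model of [1], are as follows. First, we prove [1, Theorem 3] without using any result of [1]. Table I compares the two arguments. Second, the proof needs neither a constraint qualification nor strict complementarity. Third, we prove a converse on the same box of capacities. It yields the tightness assertion [1, Corollary 2], which is stated there without a written proof.

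**TABLE I. Steps in the Two Proofs**

| Step | In [1] | Here |
|---|---|---|
| Gradient of the cost | Dual program, uniqueness of prices, sensitivity theorem | Inequality (3) |
| Regularity of the gradient | Critical regions, piecewise affine prices | Inequality (3), used twice |
| Submodularity | Second differences, double integrals | Monotone gradient, one integral |

Besides Fubini's theorem, we use two textbook facts [14]. A Lipschitz map on an open subset of $\mathbb R^n$ is differentiable almost everywhere (Rademacher's theorem), and a Lipschitz function on an interval is the integral of its derivative.

Section II states the model, Section III gives the inequality, and Section IV presents the main theorem. Appendixes A and B contain the complete proof. Appendix C treats the computation of the Hessian and is not needed for the main theorem.

### C. Notation

Buses are indexed by $i,j\in\{1,\dots,n\}$ and periods by $t\in\{1,\dots,T\}$. An array $a\in\mathbb R^{n\times T}$ has columns $a_t$ and is identified with a vector in $\mathbb R^{nT}$, so that $\langle a,b\rangle=\sum_t a_t^\top b_t$. Inequalities and the positive part $(\cdot)^+$ act entrywise, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_i$ for the $i$th coordinate vector. Derivatives on the boundary of $\mathbb R^n_+$ are taken relative to $\mathbb R^n_+$.

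## II. Problem Formulation

### A. Power Flow and Storage

Given a shift-factor matrix $H$ and line limits $\ell\ge0$, the feasible injections form the polyhedron

$$\mathcal P:=\{p\in\mathbb R^{n\times T}:\ \mathbf 1^\top p_t=0,\ Hp_t\le \ell\ \text{ for all }t\}.$$

Let $x\in\mathbb R^n_+$ be the vector of storage capacities, and let $s_t$ be the energy stored at the end of period $t$. Storage starts empty, so $s_0:=0$. The energy charged in period $t$ is $(Ds)_t:=s_t-s_{t-1}$. With net demand $d$, the feasible generation profiles are

$$\mathcal G(x):=\{d+p+Ds:\ p\in\mathcal P,\ 0\le s_t\le x\ \text{ for all }t\}.$$

We call $(p,s)$ a *schedule*.

### B. Economic Dispatch

Let $Q$ be the diagonal matrix with entries $q_{i,t}>0$, let $\|a\|_Q^2:=\langle a,Qa\rangle$, and let $r\in\mathbb R^{n\times T}$. The optimal cost is

$$J(x):=\min_{g\in\mathcal G(x)}C(g),\qquad C(g):=\tfrac12\|g\|_Q^2+\langle r,g\rangle. \tag{1}$$

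This is problem (4) of [1], whose storage control is $u=-Ds$. The set $\mathcal G(x)$ is a polyhedron containing $d$, and $C$ is strongly convex. Hence there is a unique minimizer $g(x)$, although the optimal schedule need not be unique.

### C. Storage Placement

A *catalog* is a finite list of device sizes $\bar x_1,\dots,\bar x_K\ge0$, with repetitions allowed. A *placement* is a subset $X$ of $\Omega:=\{1,\dots,n\}\times\{1,\dots,K\}$. Its capacity vector and its value are

$$x(X):=\sum_{(i,k)\in X}\bar x_k\mathbf 1_i,\qquad V(X):=J(0)-J(x(X)).$$

The function $V$ is *submodular* if

$$V(X\cup\{\mathbf e\})-V(X)\ge V(Y\cup\{\mathbf e\})-V(Y)$$

whenever $X\subseteq Y\subseteq\Omega$ and $\mathbf e\in\Omega\setminus Y$.

## III. Structure of Optimal Cost and Prices

Define the prices to be the marginal generation costs, $\lambda(x):=Qg(x)+r$. With the convention $\lambda_{T+1}:=0$, set

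$$w(x):=\sum_{t=1}^T\big(\lambda_{t+1}(x)-\lambda_t(x)\big)^+ . \tag{2}$$

Thus $w_i(x)$ is the most that a unit of storage at bus $i$ can earn at these prices.

*Lemma 1 (Price inequality):* For all $x,y\in\mathbb R^n_+$,

$$J(y)-J(x)\ \ge\ -w(x)^\top(y-x)+\tfrac12\|g(y)-g(x)\|_Q^2 . \tag{3}$$

Applying (3) in both directions gives all the regularity we need.

*Lemma 2 (Lipschitz gradient):* The cost $J$ is differentiable on $\mathbb R^n_+$ with $\nabla J=-w$. The map $w$ is Lipschitz with constant $\kappa:=4\max_i\sum_t q_{i,t}$.

By Rademacher's theorem, the Hessian $\nabla^2J$, which is the derivative of $-w$, exists almost everywhere.

*Remark 1:* Convexity could not replace Lemma 2. The function $-\min(x_1,x_2)$ is convex and nonincreasing, and its Hessian vanishes almost everywhere. With that cost, however, a device at either bus would be worthless alone and valuable together with one at the other bus.

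## IV. Submodularity of the Placement Value

*Theorem 1 (Characterization of submodularity):* Consider the model of Section II. For $B>0$ and $\mathcal X:=[0,B]^n$, the following statements are equivalent.

- **(a)** For almost every $x\in\mathcal X$, all entries of $\nabla^2J(x)$ are nonnegative.
- **(b)** $w(y)\le w(x)$ whenever $x,y\in\mathcal X$ and $x\le y$.
- **(c)** $V$ is submodular for every catalog with $\sum_k\bar x_k\le B$.

Moreover, if these statements fail, then $V$ is not submodular for some catalog of $K$ devices of equal size $B/K$.

Taking $B=\sum_k\bar x_k$ in (a)$\Rightarrow$(c) gives [1, Theorem 3]. The hypothesis there implies (a), whether it is imposed at every point of $\mathcal X$ or only where the Hessian exists.

*Corollary 1 (Tightness):* If $\nabla^2J(x)$ exists and has a negative entry at some $x\in\mathbb R^n_+$, then $V$ is not submodular for some catalog of identical devices.

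This is [1, Corollary 2], with the number of device types left free. (That statement writes $\bar x\in\mathbb R^n_+$, but the entries of $\bar x$ are indexed by device types and not by buses.)

*Remark 2:* Two kinds of exceptional capacities arise for actual placements. At a bus without storage, the upper and lower storage bounds bind together. Also, for $n\ge3$, the rectangles spanned by two devices are null sets, which an almost-everywhere statement does not reach directly. Lemma 2 holds on the whole closed orthant, so continuity handles both.

### A. Two-Bus Illustration

Condition (b) can be checked by hand in Case B of [1, Section IV-A]. There $T=3$, $Q=I$, $r=0$, the line limit is $0.5$, and the demands are $(1,2,1)$ and $(3,2,3)$.

Let $x\in[0,0.2]^2$. Fill the storage at bus 1 from period 1 to period 2, and fill the storage at bus 2 from period 2 to period 3. Send $0.5$, $(x_1+x_2)/2$, and $0.5$ from bus 1 to bus 2 in the three periods. With $\rho:=2+(x_2-x_1)/2$, this gives

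$$g=\lambda=\begin{bmatrix}1.5+x_1&\rho&1.5\\ 2.5&\rho&2.5-x_2\end{bmatrix}.$$

The line is saturated toward the dearer bus whenever the prices differ. Storage is full before each price rise and empty before each fall. The schedule therefore minimizes $\langle\lambda,\cdot\rangle$ over $\mathcal G(x)$ and is optimal.

By (2), $w_1(x)=0.5-1.5x_1+0.5x_2$, which increases with $x_2$. Accordingly, a device of size $0.2$ at bus 1 saves $0.07$ alone, but saves $0.09$ if bus 2 already has one.

### B. Checking the Condition

For positive capacities, the *pattern* $\sigma$ of a schedule lists the line limits and storage bounds that hold with equality. Let $\mathcal R_\sigma$ be the set of strictly positive $x$ for which some optimal schedule has pattern $\sigma$. These finitely many sets cover the open orthant. To each pattern we attach three objects.

1. Let $\xi_{i,t}=1$ if storage $i$ is full at time $t$. Let $\xi_{i,t}=0$ otherwise, including at $t=0$. Define $(A_\sigma x)_{i,t}:=(\xi_{i,t}-\xi_{i,t-1})x_i$.
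2. Let $E_\sigma$ be the subspace of arrays $\delta p+D\,\delta s$ such that $\mathbf 1^\top\delta p_t=0$ for all $t$, the entries of $H\delta p_t$ vanish on binding line limits, and $\delta s_{i,t}=0$ wherever a storage bound binds.
3. Let the columns of $N$ be a basis of $E_\sigma^\perp$, and let $\Pi_\sigma:=N(N^\top Q^{-1}N)^{-1}N^\top$. Set $\Pi_\sigma:=0$ if $E_\sigma^\perp=\{0\}$.

*Proposition 1 (Finite test):* Each $\mathcal R_\sigma$ is convex, and $\lambda$ is affine on it. In its interior,

$$\nabla^2J=A_\sigma^\top\Pi_\sigma A_\sigma .$$

Condition (a) holds if and only if this matrix is entrywise nonnegative for every $\sigma$ such that $\mathcal R_\sigma\cap\mathcal X$ has nonempty interior.

This recovers the affine prices and the constant Hessians of [1, Theorems 1 and 2], again without a constraint qualification.

## V. Conclusion

We have derived the Hessian condition for submodularity of storage placement from one price inequality, and we have shown that it is exact when all catalogs within a capacity bound are considered. The proof of Theorem 1 uses the network only through the fact that $\mathcal P$ is nonempty, closed, and convex. It does use the absence of generator output limits, which lets injections and stored energy vary independently. Models with such limits, like the risk-aware extension in [1], are not treated here.

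## Appendix A: Proofs for Section III

*Proof of Lemma 1:* Fix $x$ and write $\lambda=\lambda(x)$. For $g=d+p+Ds$, summation by parts gives

$$\langle\lambda,g\rangle=\langle\lambda,d+p\rangle-\sum_{t=1}^T(\lambda_{t+1}-\lambda_t)^\top s_t .$$

In $\mathcal G(y)$, the injection $p$ ranges over $\mathcal P$, and each $s_{i,t}$ ranges independently over $[0,y_i]$. Therefore

$$\inf_{g\in\mathcal G(y)}\langle\lambda,g\rangle=a-w(x)^\top y,$$

where $a:=\inf_{p\in\mathcal P}\langle\lambda,d+p\rangle$ does not depend on $y$.

Since $g(x)$ minimizes $C$ over the convex set $\mathcal G(x)$ and $\lambda=\nabla C(g(x))$, it also minimizes $\langle\lambda,\cdot\rangle$ over that set. Thus $a$ is finite, and

$$\langle\lambda,g(x)\rangle=a-w(x)^\top x,\qquad \langle\lambda,g(y)\rangle\ge a-w(x)^\top y .$$

Subtracting these and substituting into the identity

$$J(y)-J(x)=\langle\lambda,g(y)-g(x)\rangle+\tfrac12\|g(y)-g(x)\|_Q^2$$

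gives (3). ∎

*Proof of Lemma 2:* Put $\delta g:=g(y)-g(x)$ and $\delta w:=w(y)-w(x)$. Each price appears in at most two terms of (2), so $|\delta w_i|\le2\sum_tq_{i,t}|\delta g_{i,t}|$. By the Cauchy–Schwarz inequality, $\|\delta w\|^2\le\kappa\|\delta g\|_Q^2$.

Adding (3) to the same inequality with $x$ and $y$ exchanged gives $\|\delta g\|_Q^2\le-\delta w^\top(y-x)$. Hence $\|\delta w\|\le\kappa\|y-x\|$. The same two inequalities also give

$$0\le J(y)-J(x)+w(x)^\top(y-x)\le-\delta w^\top(y-x)\le\kappa\|y-x\|^2 ,$$

so $\nabla J(x)=-w(x)$. ∎

## Appendix B: Proofs for Section IV

*Proof of Theorem 1:* The first two implications prove the theorem of [1], and the last two prove the converse.

**(a)$\Rightarrow$(b).** Let $Z$ be a Borel null set such that $\nabla^2J$ exists and is entrywise nonnegative on $\mathcal X\setminus Z$. By continuity of $w$, it suffices to treat interior points $x\le y$ of $\mathcal X$. Put $h:=y-x\ge0$.

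By Fubini's theorem, for almost every $z$ we have $z+\tau h\notin Z$ for almost every $\tau\in[0,1]$. For such $z$ near $x$, the segment from $z$ to $z+h$ lies in the interior of $\mathcal X$. Since $w$ is Lipschitz,

$$w(z+h)-w(z)=-\int_0^1\nabla^2J(z+\tau h)\,h\,\mathrm d\tau\le0 .$$

Letting $z\to x$ gives $w(y)\le w(x)$.

**(b)$\Rightarrow$(c).** For $\mathbf e=(i,k)\notin X$, Lemma 2 gives

$$V(X\cup\{\mathbf e\})-V(X)=\int_0^{\bar x_k}w_i\big(x(X)+\tau\mathbf 1_i\big)\,\mathrm d\tau , \tag{4}$$

and the path of integration lies in $\mathcal X$. Replacing $X$ by a superset that omits $\mathbf e$ cannot decrease any entry of $x(X)$. By (b), it cannot increase the integrand. Hence $V$ is submodular.

**(c)$\Rightarrow$(b).** We use only the catalogs of $K$ devices of size $B/K$, which also proves the last assertion of the theorem. By continuity, it suffices to treat $x\le y$ in $[0,B)^n$. Let

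$$X_K:=\{(j,k):kB/K\le x_j\},\qquad Y_K:=\{(j,k):kB/K\le y_j\}.$$

Then $X_K\subseteq Y_K$ and $(i,K)\notin Y_K$ for every $i$. Also, $x(X_K)\to x$ and $x(Y_K)\to y$ as $K\to\infty$. Apply submodularity with $\mathbf e=(i,K)$, write both sides using (4), and divide by $B/K$. In the limit, $w_i(x)\ge w_i(y)$.

**(b)$\Rightarrow$(a).** At every $x\in[0,B)^n$ where the Hessian exists,

$$\big(\nabla^2J(x)\big)_{ij}=\lim_{\tau\downarrow0}\frac{w_i(x)-w_i(x+\tau\mathbf 1_j)}{\tau}\ge0 . \tag{5}$$

These points have full measure in $\mathcal X$. ∎

*Proof of Corollary 1:* Choose $B>\max_ix_i$. By (5), statement (b) fails, so the last assertion of Theorem 1 applies. ∎

## Appendix C: The Hessian for a Given Pattern

The following is the standard active-set calculation (cf. [6]), carried out in the generation variables.

*Proof of Proposition 1:* Suppose that $\mathcal R_\sigma$ is nonempty, and fix the injection $p^\circ$ of one schedule with pattern $\sigma$. For $x\in\mathcal R_\sigma$, the definitions give

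$$g(x)-d-p^\circ-A_\sigma x\in E_\sigma .$$

Small moves of $g(x)$ in either direction along $E_\sigma$ are feasible, so $\lambda(x)\perp E_\sigma$. Write $\lambda(x)=N\alpha$ and $c:=d+p^\circ+Q^{-1}r$. Substituting $g(x)=Q^{-1}(\lambda(x)-r)$ above and multiplying by $N^\top$ gives

$$N^\top Q^{-1}N\alpha=N^\top(A_\sigma x+c).$$

Hence $\lambda(x)=\Pi_\sigma(A_\sigma x+c)$, which also holds when $E_\sigma^\perp=\{0\}$. The Hessian formula now follows from $\Pi_\sigma Q^{-1}\Pi_\sigma=\Pi_\sigma$ and

$$J(x)=\tfrac12\langle\lambda(x),Q^{-1}\lambda(x)\rangle-\tfrac12\langle r,Q^{-1}r\rangle .$$

For convexity, take optimal schedules with pattern $\sigma$ at two capacity vectors. A convex combination of them is feasible at the combined capacities, has pattern $\sigma$, and has the combined prices. A schedule is optimal exactly when its prices satisfy $\langle\lambda,\delta p+D\,\delta s\rangle\ge0$ for every feasible direction $(\delta p,\delta s)$. These directions depend only on $\sigma$, so the combination is optimal.

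Finally, the boundary of a convex set is null. Almost every point of $\mathcal X$ is therefore interior to some $\mathcal R_\sigma\cap\mathcal X$. Every nonempty interior has positive measure, so the stated test is equivalent to (a). ∎
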